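# Dimension-Free Sparse-SignSGD with Majority Vote via Held Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse-SignSGD with majority vote lets each of $M$ workers send only $K$ signs per round when training a model of size $N$. Its convergence bound assumes uniformly selected coordinates, and its round count carries a factor $1+N/(MK)$. We remove both the assumption and the explicit dependence on $N$ while keeping the same message format and voting rule. Workers sample coordinates in proportion to their magnitudes, and a coordinate without a majority keeps its previous direction. Under coordinate-wise smoothness with constants $\mathbf L$, the model size is then replaced by $N_{\rm eff}=(\|\mathbf L\|_{1/3}/\|\mathbf L\|_1)^{1/2}\le N$, although the algorithm does not know the individual constants. A lower bound shows that the saving over the original method can be of order $N$. If the server also keeps a capped tally, $K$ signs per round on average give exact convergence with linear speedup, for any batch size, asymmetric noise and non-IID data. For equal noise levels, the resulting sample bound improves on that of uncompressed momentum signSGD by the factor $N/N_{\rm eff}$.

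## 1 Introduction

Distributed stochastic gradient descent (SGD) divides gradient computation among workers, and for large models its speed is often limited by communication. Quantization shortens each transmitted entry. In signSGD with majority vote (signSGD-MV) [2], an entry is one bit. Sparsification reduces the number of entries.

Park and Lee [1] combined the two in $\mathsf S^3$GD-MV, where each worker votes on the $K$ largest entries of its error-compensated gradient. Let $\gamma=K/N$, let $\Delta$ be the initial optimality gap, and let $\boldsymbol\sigma$ be the vector of noise levels. For $T$ rounds with batch size $T$, their main theorem bounds the average $\ell_1$ norm of the gradient by

$$
\frac1{\sqrt T}\left[\sqrt{\|\mathbf L\|_1}\Big(\frac{\Delta}{\alpha}+\frac12\Big)+\frac{\beta}{\alpha}\,\frac{2\|\boldsymbol\sigma\|_1}{1+\epsilon_0/\sqrt\gamma}\right]. \tag{1}
$$

Here $\alpha=\mathbb P[U\ge1]$ and $\beta=\mathbb E[U^{-1/2};U\ge1]$ for $U\sim\mathrm{Bin}(M,\gamma)$. The theorem assumes that top-$K$ selection is uniform over coordinates and that the compensated gradient is unbiased. It provides no positive lower bound on $\epsilon_0\in[0,1]$.

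Since $\alpha\le MK/N$, the bound deteriorates with the model size, even after retuning the learning rate. In this paper we show that the number of votes needed is governed by how the curvature is distributed, and can be independent of $N$.

### 1.1 Related Works

**Sign methods:** The $\sqrt M$ gain of signSGD-MV is proved for symmetric unimodal noise [2]. Skewed noise can make sign descent fail [3]. Momentum gives a $T^{-1/4}$ rate at constant batch size [4]. Under $\ell_\infty$-smoothness with constant $L_\infty\le\|\mathbf L\|_1$, the leading term $(\Delta L_\infty\|\boldsymbol\sigma\|_1^2/T)^{1/4}$ is tight for that method [5]. The voting methods of [4] send $N$ signs per round and assume bounded gradients. They attain $O(\sqrt{N/T}+N/\sqrt M)$ in $\ell_1$ or $O((N/T)^{1/4})$ in $\ell_2$. Server-side tracking [6] reaches $T^{-1/3}$ under the stronger assumption of mean-square smoothness, with explicit powers of $N$.

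**Sparsification:** The standard error-feedback bounds for top-$K$ contain powers of $N/K$ [7], [8]. Compressors can exploit anisotropy when they are designed from a known smoothness matrix [13], [14]. Ours use no such information. Our worker rules are adapted from earlier work: magnitude-proportional selection and stochastic rounding from [9]–[11], and threshold signs with a residual memory from [12].

**Reuse of past directions:** SEGA [15] retains old gradient coordinates. Our first algorithm resembles the Zig-Zag sampler [16], whose velocity lies in $\{\pm1\}^N$ and flips at gradient-dependent rates. The capped tally in our second algorithm is related to Page's cumulative sum test [17] and to the per-coordinate clipped updates of [18]. Its analysis borrows the variation-budget viewpoint of [19] and the virtual sequence of [7]. To our knowledge, the rates below and the pairwise potential used to prove Theorem 1 are new.

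### 1.2 Contributions

- We introduce HoldSign-MV, which uses $K$-sparse ternary messages and a plain majority vote. Theorem 1 replaces $N$ by $N_{\rm eff}$ in the smoothness term of (1), with no assumption on the selected supports or on a memory term.
- Theorem 2 adds a capped tally and relaxes the budget to $K$ signs on average. One version is, up to an absolute constant, never worse than the whole of (1) at $\epsilon_0=0$. The other has leading term $O((MBT)^{-1/4})$ for every batch size $B$, with a coefficient independent of $K$ and of the data heterogeneity.
- We prove that $\mathsf S^3$GD-MV itself cannot attain these bounds. We also prove that the smoothness term of Theorem 1 is tight on separable problems among methods that move every coordinate at a constant speed.

## 2 HoldSign-MV Algorithm

### 2.1 Preliminary

We minimize $f=\frac1M\sum_{m=1}^Mf_m$ over $\mathbb R^N$. In round $t$, worker $m$ computes a mini-batch gradient $\tilde{\mathbf g}_m^t$ of $f_m$ at $\mathbf x^t$. We write

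$$
\bar{\mathbf g}^t=\nabla f(\mathbf x^t),\qquad G_t=\|\bar{\mathbf g}^t\|_1,\qquad \overline G=\frac1T\sum_{t=0}^{T-1}\mathbb E\,G_t,\qquad J=MK.
$$

Thus $\overline G$ is the quantity bounded in (1). We also write $u_+=\max\{u,0\}$, and $\|\mathbf v\|_p=(\sum_n|v_n|^p)^{1/p}$ for every $p>0$.

### 2.2 Algorithm

**Algorithm 1 (HoldSign-MV).** Fix a learning rate $\delta>0$, an integer $K\ge1$ and any common $\mathbf s^{-1}\in\{\pm1\}^N$. Each round has three steps.

**Gradient compression:** Worker $m$ draws $K$ indices independently, choosing $n$ with probability $|\tilde g^t_{m,n}|/\|\tilde{\mathbf g}^t_m\|_1$. It sets $v^t_{m,n}=\operatorname{sgn}(\tilde g^t_{m,n})$ if $n$ was drawn at least once, and $v^t_{m,n}=0$ otherwise. If $\tilde{\mathbf g}^t_m=\mathbf 0$, it sets $\mathbf v_m^t=\mathbf 0$. It sends $\mathbf v_m^t$.

**Majority vote:** The server broadcasts $\mathbf v^t=\operatorname{sgn}(\sum_m\mathbf v_m^t)$.

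**Model update:** Every worker sets

$$
s_n^t=\begin{cases}v_n^t,&v_n^t\ne0,\\ s_n^{t-1},&v_n^t=0,\end{cases}
\qquad\quad \mathbf x^{t+1}=\mathbf x^t-\delta\,\mathbf s^t. \tag{2}
$$

The server and the communication budgets in both directions are those of [1].

### 2.3 Why Holding a Sign Saves Votes

These two examples are heuristic and are not used in the proofs.

**Example 1:** Suppose all $N$ coordinates must travel a long way in a fixed direction. In $\mathsf S^3$GD-MV, each step of each coordinate costs a vote, so the model moves at a fraction at most $J/N$ of full speed. Under (2), one vote per coordinate suffices for the whole trip.

**Example 2:** A held sign may become outdated. On a separable quadratic, $k$ rounds after coordinate $n$ passes its minimizer, its derivative has size $L_n\delta k$. If the gradient has norm $G$, the expected number of votes collected by then is about $JL_n\delta k^2/G$. The sign is therefore corrected when the derivative is about $\sqrt{L_n\delta G/J}$. These errors sum to a small fraction of $G$ once $G\gg\delta\|\mathbf L\|_{1/2}/J$. Sampling by magnitude thus directs votes to the sharply curved coordinates without knowing which they are.

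## 3 Convergence Rate Analysis

### 3.1 Assumptions

**Assumption 1 (Lower bound).** $f(\mathbf x^0)-\inf f\le\Delta$ for some $\Delta>0$.

**Assumption 2 (Coordinate-wise smoothness).** The function $f$ is continuously differentiable, and there are $L_n>0$ such that, for all $\mathbf x,\mathbf y$,

$$
|f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle|\le\tfrac12\sum_nL_n(y_n-x_n)^2 .
$$

**Assumption 3 (Finite variance).** Given the past, the $\tilde{\mathbf g}_m^t$ are independent over $m$, have means $\nabla f_m(\mathbf x^t)$, and satisfy $\operatorname{Var}(\tilde g^t_{m,n})\le\sigma_n^2/B$.

The noise may be skewed, may depend on $\mathbf x^t$, and may be correlated across coordinates.

**Assumption 4 (Heterogeneity).** $\frac1M\sum_m\|\nabla f_m(\mathbf x)-\nabla f(\mathbf x)\|_1\le\zeta$ for all $\mathbf x$.

The analysis in [1] corresponds to $\zeta=0$. Define

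$$
\nu=\zeta+\frac{\|\boldsymbol\sigma\|_1}{\sqrt B},\qquad
\Lambda=\sqrt{\|\mathbf L\|_1\|\mathbf L\|_{1/3}}=N_{\rm eff}\|\mathbf L\|_1 .
$$

Hölder's inequality gives $\|\mathbf L\|_1\le\|\mathbf L\|_{1/2}\le\Lambda\le N\|\mathbf L\|_1$. Throughout, $C$ denotes an absolute constant, which we do not optimize.

### 3.2 Convergence Rate of HoldSign-MV

All proofs are in Section 5. The first lemma reduces convergence to controlling the part of the gradient whose sign is wrong. Let $\|\mathbf v\|_*=(\sum_nv_n^2/L_n)^{1/2}$.

**Lemma 1.** Suppose Assumptions 1–2 hold and $\mathbf x^{t+1}=\mathbf x^t-\delta\mathbf s^t$ with $\delta>0$ and $\mathbf s^t\in\{\pm1\}^N$. Then

$$
\|\bar{\mathbf g}^0\|_*\le\sqrt{2\Delta},\qquad \|\bar{\mathbf g}^{t+1}-\bar{\mathbf g}^t\|_*\le\delta\sqrt{\|\mathbf L\|_1}, \tag{3}
$$

$$
\overline G\le\frac{\Delta}{\delta T}+\frac{\delta\|\mathbf L\|_1}2+\frac2T\sum_{t<T}\sum_n\mathbb E(-s_n^t\bar g_n^t)_+ . \tag{4}
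$$

The next lemma describes one round of voting. Let $\operatorname{mass}(\mathcal S)=\sum_{n\in\mathcal S}|\bar g_n^t|$. Let $\mathcal V$ be the set of coordinates with $\bar g_n^t\ne0$ that receive at least one vote and have $v_n^t\ne\operatorname{sgn}(\bar g_n^t)$.

**Lemma 2.** Under Assumptions 3–4, condition on the past and suppose $G_t>0$. Then

$$
\mathbb E|\mathcal V|\le 2J\nu/G_t,\qquad \mathbb E\operatorname{mass}(\mathcal V)\le198\,\nu .
$$

Moreover, there is a set $\mathcal E$, determined by the past and with $\operatorname{mass}(\mathcal E)\le6\nu$, such that every $n\notin\mathcal E$ receives a vote with probability at least $\frac1{32}\min\{1,J|\bar g_n^t|/G_t\}$.

Because the budget is fixed, coordinates compete for votes, and the delay on one depends on all the others. We handle this with a potential defined on pairs of wrong coordinates.

**Lemma 3.** Under Assumptions 1–4, Algorithm 1 satisfies

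$$
\frac1T\sum_{t<T}\sum_n\mathbb E(-s_n^t\bar g_n^t)_+\le\frac{\overline G}4+C\Big(\frac\Delta{\delta T}+\delta\|\mathbf L\|_1+\frac{\delta\Lambda}J+\nu\Big).
$$

**Theorem 1 (Non-convex convergence rate of HoldSign-MV).** Under Assumptions 1–4, for all $M,K,B,T\ge1$ and every $\delta>0$, Algorithm 1 satisfies

$$
\overline G\le C\left[\frac\Delta{\delta T}+\delta\Big(\|\mathbf L\|_1+\frac\Lambda{MK}\Big)+\frac{\|\boldsymbol\sigma\|_1}{\sqrt B}+\zeta\right].
$$

In particular, for $\zeta=0$, $B=T$ and $\delta^2=\Delta/\big(T(\|\mathbf L\|_1+\Lambda/J)\big)$,

$$
\overline G\le\frac C{\sqrt T}\left[\sqrt{\Delta\|\mathbf L\|_1\Big(1+\frac{N_{\rm eff}}{MK}\Big)}+\|\boldsymbol\sigma\|_1\right]. \tag{5}
$$

If also $|\partial_nf(\mathbf x)-\partial_nf(\mathbf y)|\le L_n\|\mathbf x-\mathbf y\|_\infty$ for all $n,\mathbf x,\mathbf y$, as holds for separable $f$, then $\Lambda$ may be replaced by $\|\mathbf L\|_{1/2}$.

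### 3.3 Special Cases

To compare with [1], note that $M\gamma/(1+M\gamma)\le\alpha\le\min\{1,M\gamma\}$, and that Jensen's inequality gives $\beta/\alpha\ge\sqrt{\alpha/(M\gamma)}$. Hence (1) at $\epsilon_0=0$ is at least

$$
\frac1{\sqrt T}\left[\sqrt{\Delta\|\mathbf L\|_1\Big(1+\frac N{MK}\Big)}+\frac{2\|\boldsymbol\sigma\|_1}{\sqrt{1+MK/N}}\right]. \tag{6}
$$

#### 3.3.1 Few votes ($MK\le N$)

This is the regime emphasized in [1]. Up to constants, (5) is (6) with $N$ replaced by $N_{\rm eff}$.

#### 3.3.2 Decaying curvature

If $L_n\propto n^{-a}$, then $N_{\rm eff}=\Theta(N^{(3-a)/2})$ for $1<a<3$, and $N_{\rm eff}=O(1)$ for $a>3$. In the latter case, a single sign per round gives the same smoothness term as dense signSGD. If all $L_n$ are equal, then $N_{\rm eff}=N$ and there is no gain in dimension.

#### 3.3.3 Many votes ($MK\gg N$)

Here (6) has a smaller noise term than (5). Proposition 3 below shows that plain majority voting does not achieve this reduction under finite variance alone. We now obtain it by changing the tally.

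### 3.4 Effect of a Capped Tally

**Algorithm 2.** Fix $\delta\ge0$ and $q,r>0$. Worker $m$ forms an integer vector $\mathbf v_m^t$ by one of two rules, applied entrywise.

- **(a) Random selection.** Set $\mathbf v_m^t=\operatorname{sgn}(\tilde{\mathbf g}_m^t)\lfloor|\tilde{\mathbf g}_m^t|/q+\mathbf U_m^t\rfloor$, where $\mathbf U_m^t$ has fresh independent entries uniform on $[0,1)$.
- **(b) Error memory.** Starting from $\mathbf e_m^0=\mathbf 0$, set $\mathbf u=\mathbf e_m^t+\tilde{\mathbf g}_m^t$, then $\mathbf v_m^t=\operatorname{sgn}(\mathbf u)\lfloor|\mathbf u|/q\rfloor$ and $\mathbf e_m^{t+1}=\mathbf u-q\mathbf v_m^t$.

The worker sends $\mathbf v_m^t$ as $\|\mathbf v_m^t\|_1$ signed indices, with repetitions allowed. Starting from $\mathbf z^0=\mathbf 0$, the server computes

$$
\mathbf c^t=\mathbf z^t+\frac qM\sum_m\mathbf v_m^t,\qquad \mathbf v^t=\operatorname{sgn}(\mathbf c^t),\qquad \mathbf z^{t+1}=\operatorname{clip}_{[-4r,4r]}(\mathbf c^t).
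$$

The model is updated by (2).

An entry of $\mathbf s^t$ changes only if it receives a vote, so the server need only broadcast those changes. There are at most $(e(1+2N/k))^k$ multisets of $k$ signed indices. By concavity, an average of $K\in[1,N]$ signs costs $K\log_2(N/K)+O(K)$ bits on average.

The following scalar lemma covers both rules. Let $\varphi(u)=\min\{u^2/r,|u|\}$.

**Lemma 4.** Let $g_t$ and $y_t$ be adapted to a filtration $(\mathcal F_t)$, with $g_t$ integrable and $|y_t|\le5r$. Let $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $w_t=y_t+g_t+\xi_t$. Suppose that

- $y_{t+1}$ is the projection of $w_t$ onto a possibly random interval containing $[-3r,3r]$;
- $s_t\in\{\pm1\}$ equals $\operatorname{sgn}(w_t)$ whenever $|w_t|>r$.

Then, with $D=\mathbb E\big[|g_0|+\sum_{t=1}^{T-1}|g_t-g_{t-1}|\big]$,

$$
\sum_{t<T}\mathbb E(-s_tg_t)_+\le\sqrt{8rTD}+8\sum_{t<T}\mathbb E\varphi(\xi_t).
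$$

**Theorem 2.** Let Assumptions 1–4 hold, and let $M,B,T\ge1$ and $K>0$. Put $\nu'=\zeta+\sqrt{K/B}\,\|\boldsymbol\sigma\|_2$ and

$$
R_\sigma=\min\left\{\frac{\|\boldsymbol\sigma\|_1}{\sqrt{MB}},\ \Big(\frac{\Delta\Lambda\|\boldsymbol\sigma\|_2^2}{MBT}\Big)^{1/4}\right\},
$$

$$
R_a=\sqrt{\frac\Delta T\Big(\|\mathbf L\|_1+\frac\Lambda{MK}\Big)}+\Big(\frac{\Delta\Lambda\nu^2}{MKT}\Big)^{1/4}+R_\sigma,
$$

$$
R_b=\sqrt{\frac\Delta T\Big(\|\mathbf L\|_1+\frac\Lambda K\Big)}+\Big(\frac{\Delta\Lambda\nu'}{KT}\Big)^{1/3}+R_\sigma .
$$

With the scalars $\delta,q,r$ given in Section 5.6, Algorithm 2 satisfies $\overline G\le CR_a$ under rule (a) and $\overline G\le CR_b$ under rule (b). In both cases,

$$
\frac1{MT}\sum_{m}\sum_{t<T}\mathbb E\|\mathbf v_m^t\|_1\le K.
$$

**Corollary 1.** Algorithm 2 has the following guarantees.

1. For $\zeta=0$, rule (a) gives
$$
\overline G\le C\left[\sqrt{\frac{\Delta\|\mathbf L\|_1}T\Big(1+\frac{N_{\rm eff}}{MK}\Big)}+\frac{\|\boldsymbol\sigma\|_1}{\sqrt{B\min\{M,\,1+MK/N_{\rm eff}\}}}\right].
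$$
2. For $\zeta=0$ and equal $\sigma_n$, rule (b) gives
$$
\overline G\le C\left[\sqrt{\frac{\Delta\|\mathbf L\|_1}T\Big(1+\frac{N_{\rm eff}}{K}\Big)}+\sqrt{\frac KN}\,\frac{\|\boldsymbol\sigma\|_1}{\sqrt B}\right].
$$
3. As $T\to\infty$ with everything else fixed, rule (b) gives
$$
\overline G\le C\Big(\frac{\Delta\Lambda\|\boldsymbol\sigma\|_2^2}{MBT}\Big)^{1/4}+O(T^{-1/3}).
$$

For $B=T$ and $K\le N$, part 1 is at most a constant times (6). It also shows that $K=N_{\rm eff}$ already gives the full $\sqrt M$ noise reduction, with only a constant-factor loss in the smoothness term. Part 2 realizes the $\sqrt{K/N}$ noise gain that (1) predicts when $\epsilon_0$ is a positive constant.

For equal $\sigma_n$, the coefficient in part 3 satisfies

$$
\Lambda\|\boldsymbol\sigma\|_2^2=\frac{N_{\rm eff}}N\,\|\mathbf L\|_1\|\boldsymbol\sigma\|_1^2 .
$$

Under Assumptions 1–3, this improves the sample bound of momentum signSGD [4], [5] by the factor $N/N_{\rm eff}$, even for one worker.

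## 4 Lower Bounds

Throughout this section, $\mathbf x^0=\mathbf 0$. The first result shows that the dependence on $N$ cannot be removed by a better analysis of $\mathsf S^3$GD-MV.

**Proposition 1.** Let $\mathbf L=(1,N^{-3},\dots,N^{-3})$. For all $\Delta,\delta>0$ and $J,T\ge1$, there is a separable convex $f$ satisfying Assumptions 1–2 with the following property. Every sequence whose increments lie in $\{0,\pm\delta\}^N$ and have at most $J$ nonzero entries obeys

$$
\min_{t\le T}\|\nabla f(\mathbf x^t)\|_1\ge\min\left\{\frac{\sqrt\Delta}{2N},\ \frac14\sqrt{\frac{\Delta N}{JT}}\right\}.
$$

This covers the top-$K$ and random-$K$ versions of $\mathsf S^3$GD-MV, with any constant learning rate and any memory weight. With $J=N$, it covers signSGD-MV. To guarantee an accuracy $\varepsilon<\sqrt\Delta/(2N)$, these methods need $\Omega(N\Delta/\varepsilon^2)$ signs even with exact gradients. For this $\mathbf L$ we have $\Lambda\le4$, so Algorithm 1 with $M=K=1$ and exact gradients needs $O(\Delta/\varepsilon^2)$ signs.

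**Proposition 2.** For all $\mathbf L$, all $\Delta,\delta>0$, $J\ge1$ and $T\ge\max\{2,N/J\}$, there is a separable convex $f$ satisfying Assumptions 1–2 with the following property. If $\mathbf x^{t+1}=\mathbf x^t-\delta\mathbf s^t$ with $\mathbf s^t\in\{\pm1\}^N$, and at most $J$ signs change per round, then

$$
\frac1T\sum_{t<T}G_t\ge\min\left\{\sqrt{\Delta\|\mathbf L\|_1},\ \frac1{17}\sqrt{\frac\Delta T\Big(\|\mathbf L\|_1+\frac{\|\mathbf L\|_{1/2}}J\Big)}\right\}.
$$

This matches the separable form of Theorem 1 within this class of methods. The last result adapts the skewed-noise obstruction of [3].

**Proposition 3.** Let $N=K=1$, $f_m(x)=x^2/2$, $B=T$ and $\delta=T^{-1/2}$. Let $\sigma\ge3$ be an odd integer, $T\ge\sigma$ and $M\ge8\ln(2T)$. There is a centered sample noise of variance at most $\sigma^2$ for which both $\mathsf S^3$GD-MV and Algorithm 1 have $\overline G\ge(\sigma-2)/(8\sqrt T)$.

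The noise term in (5) therefore cannot be improved by a factor that vanishes as $M\to\infty$. The example satisfies all four assumptions of [1], yet (1) is at most $(1/2+2\sigma/\sqrt M)/\sqrt T$ there. Taking $\sigma=11$ and $M$ large shows that the factor $\beta/\alpha$ in (1) needs an additional hypothesis on the noise. Theorem 2 needs none.

## 5 Proofs of Theorems and Lemmas

### 5.1 Proof of Lemma 1

The first bound in (3) follows from Assumptions 1–2 at the point $y_n=x_n^0-\bar g_n^0/L_n$.

For the second bound we use [20, Theorem 2.1.5]. It states that if $h$ is continuously differentiable and

$$
0\le h(\mathbf y)-h(\mathbf x)-\langle\nabla h(\mathbf x),\mathbf y-\mathbf x\rangle\le\|\mathbf y-\mathbf x\|_2^2
$$

for all $\mathbf x,\mathbf y$, then $\mathbf d=\nabla h(\mathbf y)-\nabla h(\mathbf x)$ satisfies $\|\mathbf d\|_2^2\le2\langle\mathbf d,\mathbf y-\mathbf x\rangle$.

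Rescale the coordinates so that every $L_n=1$, and take $h=f+\frac12\|\cdot\|_2^2$. Then

$$
\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|_2^2=\|\mathbf d-(\mathbf y-\mathbf x)\|_2^2\le\|\mathbf y-\mathbf x\|_2^2 .
$$

In the original coordinates, this reads $\|\nabla f(\mathbf y)-\nabla f(\mathbf x)\|_*^2\le\sum_nL_n(y_n-x_n)^2$, which proves (3).

Finally, $-sg=-|g|+2(-sg)_+$ for $s=\pm1$. Assumption 2 therefore gives

$$
f(\mathbf x^{t+1})-f(\mathbf x^t)\le-\delta G_t+2\delta\sum_n(-s_n^t\bar g_n^t)_++\tfrac12\delta^2\|\mathbf L\|_1 .
$$

Summing over $t$ proves (4). ∎

### 5.2 Proof of Lemma 2

We drop the index $t$ and consider only coordinates with $\bar g_n\ne0$, since the claims are trivial for the others. Put $\boldsymbol\xi_m=\tilde{\mathbf g}_m-\bar{\mathbf g}$. Assumptions 3–4 give $\frac1M\sum_m\mathbb E\|\boldsymbol\xi_m\|_1\le\nu$. Define

$$
p_n=\frac{|\bar g_n|}G,\qquad p_{m,n}=\frac{|\tilde g_{m,n}|}{\|\tilde{\mathbf g}_m\|_1},\qquad \mu_n=M\min\{1,Kp_n\},
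$$

with $p_{m,n}=0$ if $\tilde{\mathbf g}_m=\mathbf 0$. Given $\tilde{\mathbf g}_m$, worker $m$ votes on $n$ with probability $1-(1-p_{m,n})^K$. This lies between $\frac12\min\{1,Kp_{m,n}\}$ and $\min\{1,Kp_{m,n}\}$. Let $A_n$ count all votes on $n$, and let $Q_n$ count those opposite to $\bar g_n$.

*Wrong votes.* If $\tilde{\mathbf g}_m\neq\mathbf 0$, the triangle inequality gives

$$
\Big\|\frac{\tilde{\mathbf g}_m}{\|\tilde{\mathbf g}_m\|_1}-\frac{\bar{\mathbf g}}G\Big\|_1\le\frac{2\|\boldsymbol\xi_m\|_1}G .
$$

The left side is at least the sum of $p_{m,n}$ over the coordinates with $\tilde g_{m,n}\bar g_n<0$. Hence

$$
\mathbb E|\mathcal V|\le\sum_n\mathbb EQ_n\le 2J\nu/G. \tag{7}
$$

A wrong vote requires $|\xi_{m,n}|\ge|\bar g_n|$. So if $Kp_n\ge1$, then $|\bar g_n|\,\mathbb EQ_n/\mu_n\le\frac1M\sum_m\mathbb E|\xi_{m,n}|$. If $Kp_n<1$, then $|\bar g_n|/\mu_n=G/J$, and (7) applies. Adding the two cases,

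$$
\sum_n|\bar g_n|\,\mathbb EQ_n/\mu_n\le3\nu. \tag{8}
$$

*Turnout.* If $|\xi_{m,n}|\le|\bar g_n|/2$ and $\|\boldsymbol\xi_m\|_1\le G$, then $p_{m,n}\ge p_n/4$. Let $\pi_n=\frac1M\sum_m\mathbb P[p_{m,n}<p_n/4]$. Markov's inequality gives $\sum_n|\bar g_n|\pi_n\le2\nu+\nu$. The set $\mathcal E=\{n:\pi_n>1/2\}$ thus has mass at most $6\nu$.

For $n\notin\mathcal E$,

$$
\mathbb EA_n\ge\frac M2\cdot\frac12\min\{1,Kp_n/4\}\ge\frac{\mu_n}{16}.
$$

Since $A_n$ is a sum of independent Bernoulli variables,

$$
\mathbb P[A_n\ge1]\ge1-e^{-\mu_n/16}\ge\tfrac1{32}\min\{1,Jp_n\}.
$$

*Wrong majorities.* Any sum $S$ of independent Bernoulli variables satisfies

$$
\mathbb E\frac1{1+S}=\int_0^1\mathbb Eu^S\,du\le\int_0^1e^{-(1-u)\mathbb ES}\,du\le\frac2{1+\mathbb ES}.
$$

Let $A_n^{(m)}$ count the votes on $n$ from workers other than $m$, so that $1+\mathbb EA_n^{(m)}\ge\mathbb EA_n$. If $n\in\mathcal V$, then $2Q_n\ge A_n\ge1$. By independence, for $n\notin\mathcal E$,

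$$
\mathbb P[n\in\mathcal V]\le2\sum_m\mathbb P[m\text{ votes wrongly on }n]\;\mathbb E\frac1{1+A_n^{(m)}}
\le\frac{4\,\mathbb EQ_n}{\mathbb EA_n}\le\frac{64\,\mathbb EQ_n}{\mu_n}.
$$

With (8), this gives $\mathbb E\operatorname{mass}(\mathcal V)\le6\nu+192\nu$. ∎

### 5.3 Proof of Lemma 3

Let $w_n=L_n^{1/3}/\sum_kL_k^{1/3}$, so that $\sum_nL_n/w_n^2=\|\mathbf L\|_{1/3}$. The Cauchy–Schwarz inequality and (3) give

$$
\sum_nw_n=1,\qquad\sum_n\frac{|\bar g_n^{t+1}-\bar g_n^t|}{w_n}\le\delta\Lambda,\qquad\sum_n\frac{L_n}{w_n}\le\Lambda. \tag{9}
$$

They also give $\|\bar{\mathbf g}^{t+1}-\bar{\mathbf g}^t\|_1\le\delta\|\mathbf L\|_1$ and $G_0\le\sqrt{2\Delta\|\mathbf L\|_1}$.

Put $\lambda=2048\,\delta\Lambda/J$ and $\lambda_n=\lambda w_n$. For $\mathbf a\in[0,\infty)^N$, define

$$
\Phi(\mathbf a)=\|\mathbf a\|_1+\frac1J\sum_{n,k}\kappa_{nk}(a_n,a_k),\qquad
\kappa_{nk}(u,v)=\frac{uv}{\max\{u,v,\lambda_n,\lambda_k\}},
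$$

where the sum runs over all ordered pairs, including $n=k$. We have $\kappa_{nk}(u,v)\le\min\{u,v\}$, with equality if $u\ge\lambda_n$ and $v\ge\lambda_k$. Also, $\kappa_{nk}$ is $(v/\lambda_n)$-Lipschitz in $u$ and $(u/\lambda_k)$-Lipschitz in $v$.

Let $a_n^t=(-s_n^{t-1}\bar g_n^t)_+$ and $b_n^t=(-s_n^t\bar g_n^t)_+$ be the errors before and after the vote. In Steps 1 and 2 we condition on the past, drop $t$, and assume $G>0$.

*Step 1: voted coordinates leave the potential.* Let $\mathbf a'$ be $\mathbf a$ with every voted coordinate set to zero. Consider the indices $n\notin\mathcal E$ with $a_n\ge\lambda_n$. For these, $a_n=|\bar g_n|$. Split them into $\mathcal I_1$, where $a_n\ge G/J$, and $\mathcal I_2$, where $a_n<G/J$. Their masses satisfy

$$
W_1+W_2\ge\|\mathbf a\|_1-\lambda-6\nu .
$$

By Lemma 2, each $n\in\mathcal I_1$ is voted on with probability at least $1/32$. For $n,k\in\mathcal I_2$, the pair term equals $\min\{a_n,a_k\}$. It vanishes if the larger of the two coordinates is voted on, which has probability at least $J\max\{a_n,a_k\}/(32G)$. No term of $\Phi$ increases. Since $\min\{a_n,a_k\}\max\{a_n,a_k\}=a_na_k$,

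$$
\Phi(\mathbf a)-\mathbb E\Phi(\mathbf a')\ge\frac1{32}\Big(W_1+\frac{W_2^2}G\Big)\ge\frac{(W_1+W_2)^2}{64G}\ge\frac{\|\mathbf a\|_1-\lambda-6\nu-G/8}{128}.
$$

Here we used $W_1\le G$ and then $W^2/G\ge W/2-G/16$.

*Step 2: wrongly decided coordinates enter it.* The vectors $\mathbf b$ and $\mathbf a'$ agree outside $\mathcal V$, and $b_n\le|\bar g_n|$ for all $n$. For each $n$, we have $\sum_k\kappa_{nk}(b_n,b_k)\le G$. Therefore

$$
\Phi(\mathbf b)\le\Phi(\mathbf a')+\operatorname{mass}(\mathcal V)+2G|\mathcal V|/J .
$$

Combining Lemma 2 with Step 1,

$$
\mathbb E\Phi(\mathbf b)\le\Phi(\mathbf a)-\frac{\|\mathbf a\|_1-\lambda-6\nu-G/8}{128}+202\nu,
\qquad \mathbb E\|\mathbf b\|_1\le\|\mathbf a\|_1+198\nu. \tag{10}
$$

If $G=0$, then $\mathbf a=\mathbf b=\mathbf 0$ and (10) still holds.

*Step 3: the gradient moves.* We have $|a_n^{t+1}-b_n^t|\le|\bar g_n^{t+1}-\bar g_n^t|$. Both $\mathbf a^{t+1}$ and $\mathbf b^t$ have $\ell_1$ norm at most $G_t+\delta\|\mathbf L\|_1$. The Lipschitz bounds and (9) give

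$$
\Phi(\mathbf a^{t+1})-\Phi(\mathbf b^t)\le\delta\|\mathbf L\|_1+\frac{2\delta\Lambda}{J\lambda}\big(G_t+\delta\|\mathbf L\|_1\big)\le2\delta\|\mathbf L\|_1+\frac{G_t}{1024}.
$$

Together with (10), this yields

$$
\mathbb E\|\mathbf b^t\|_1\le128\,\mathbb E\big[\Phi(\mathbf a^t)-\Phi(\mathbf a^{t+1})\big]+\tfrac14\mathbb EG_t+\lambda+256\,\delta\|\mathbf L\|_1+C\nu. \tag{11}
$$

*Step 4: the initial potential.* Since $\max\{\lambda_n,\lambda_k\}\ge\sqrt{\lambda_n\lambda_k}$,

$$
\sum_{n,k}\kappa_{nk}(a_n^0,a_k^0)\le\Big(\sum_n\frac{a_n^0}{\sqrt{\lambda_n}}\Big)^2\le\|\bar{\mathbf g}^0\|_*^2\sum_n\frac{L_n}{\lambda_n}\le\frac{2\Delta\Lambda}\lambda .
$$

Hence

$$
\Phi(\mathbf a^0)\le\sqrt{2\Delta\|\mathbf L\|_1}+\frac{\Delta}{1024\,\delta}\le\frac{2\Delta}\delta+\delta\|\mathbf L\|_1 .
$$

Averaging (11) over $t$ and using $\Phi\ge0$ proves the lemma. ∎

### 5.4 Proof of Theorem 1

The iterates lie in a bounded set, so $\overline G$ is finite. Insert Lemma 3 into (4) and move $\overline G/2$ to the left side. This proves the first bound, and (5) follows by substitution.

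The proof of Lemma 3 uses $\Lambda$ and the weights only through (9). Under the additional hypothesis, $|\bar g_n^{t+1}-\bar g_n^t|\le\delta L_n$. Then (9) holds with $w_n=\sqrt{L_n}/\sum_k\sqrt{L_k}$ and with $\|\mathbf L\|_{1/2}$ in place of $\Lambda$. ∎

### 5.5 Proof of Lemma 4

Let $h(u)$ equal $0$ for $u\le0$, $u^2/(2r)$ for $0\le u\le r$, and $u-r/2$ for $u\ge r$. Its derivative takes values in $[0,1]$ and is $(1/r)$-Lipschitz. Therefore

$$
h(u+\xi)\le h(u)+h'(u)\xi+\varphi(\xi). \tag{12}
$$

Fix $t$ with $g_t\ne0$. Put $\tau=\operatorname{sgn}(g_t)$ and $d=3r-\tau y_t\le8r$. The projection property gives $\tau y_{t+1}\ge\min\{\tau w_t,3r\}$. Hence $h(3r-\tau y_{t+1})\le h(d-|g_t|-\tau\xi_t)$, and by (12),

$$
\mathbb E[h(3r-\tau y_{t+1})\mid\mathcal F_t]\le h(d-|g_t|)+\mathbb E[\varphi(\xi_t)\mid\mathcal F_t]. \tag{13}
$$

We claim that

$$
(-s_tg_t)_+\le h(d)-h(d-|g_t|)+7\varphi(\xi_t). \tag{14}
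$$

The right side is nonnegative, so we may assume $s_t\ne\tau$. If $d-|g_t|\ge r$, the difference of the two $h$ terms equals $|g_t|$, and (14) holds. Otherwise, $s_t\neq\tau$ implies $\tau w_t\le r$, so

$$
|\xi_t|\ge2r-d+|g_t|\ge\max\{r,\,|g_t|-6r\}.
$$

It follows that $|g_t|\le7|\xi_t|=7\varphi(\xi_t)$, which proves (14).

For $\lambda>0$, put $\omega(g)=\min\{1,|g|/\lambda\}$ and $\Psi(y,g)=\omega(g)\,h(3r-\operatorname{sgn}(g)y)$. Combine (13) and (14), multiply by $\omega(g_t)$, and use $(1-\omega(g))|g|\le\lambda/4$. This gives

$$
\mathbb E(-s_tg_t)_+\le\frac\lambda4+\mathbb E\big[\Psi(y_t,g_t)-\Psi(y_{t+1},g_t)\big]+8\,\mathbb E\varphi(\xi_t),
$$

where the case $g_t=0$ is trivial.

For $|y|\le5r$, the function $\Psi(y,\cdot)$ is nonnegative, vanishes at $0$, and is $(8r/\lambda)$-Lipschitz. After regrouping, the sum of the middle terms is thus at most

$$
\mathbb E\Psi(y_0,g_0)+\sum_{t=1}^{T-1}\mathbb E\big[\Psi(y_t,g_t)-\Psi(y_t,g_{t-1})\big]\le\frac{8rD}\lambda .
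$$

Finally, $\inf_{\lambda>0}(\lambda T/4+8rD/\lambda)=\sqrt{8rTD}$. ∎

### 5.6 Proof of Theorem 2

*Parameters.* Under rule (a), set $\varepsilon=2^{12}R_a$ and $q=(\varepsilon+\nu)/K$. Under rule (b), set $\varepsilon=2^{12}R_b$ and $q=4(\varepsilon+\nu')/K$. In both cases, set

$$
r=\frac{\varepsilon^3T}{2^{15}\Delta\Lambda}.
$$

We show that $\overline G\le\varepsilon$. If $\varepsilon\ge\sqrt{2\Delta\|\mathbf L\|_1}$, take $\delta=0$, so that $\overline G=G_0\le\varepsilon$. Otherwise take $\delta=8\Delta/(\varepsilon T)$, and note that $T\delta\sqrt{\|\mathbf L\|_1}\ge\sqrt{2\Delta}$.

*Reduction to Lemma 4.* Let $\boldsymbol\chi^t=\frac1M\sum_m\tilde{\mathbf g}_m^t-\bar{\mathbf g}^t$. We apply the lemma to each coordinate, with $g_t=\bar g_n^t$.

Under rule (a), take $\mathbf y^t=\mathbf z^t$ and $\boldsymbol\xi^t=\boldsymbol\chi^t+\boldsymbol\eta^t$, where $\boldsymbol\eta^t=\frac1M\sum_m(q\mathbf v_m^t-\tilde{\mathbf g}_m^t)$. The rounding is unbiased and $\mathbf w^t=\mathbf c^t$, so the hypotheses hold.

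Under rule (b), the definition of $\varepsilon$ gives $q/r\le2^{17}(2^{-24}+2^{-36})<1$. The average memory $\bar{\mathbf e}^t=\frac1M\sum_m\mathbf e_m^t$ therefore satisfies $\|\bar{\mathbf e}^t\|_\infty\le q\le r$. Take $\mathbf y^t=\mathbf z^t+\bar{\mathbf e}^t$ and $\boldsymbol\xi^t=\boldsymbol\chi^t$. Then $\mathbf w^t=\mathbf c^t+\bar{\mathbf e}^{t+1}$, and $y_n^{t+1}$ is the projection of $w_n^t$ onto $[\bar e_n^{t+1}-4r,\ \bar e_n^{t+1}+4r]$. The hypotheses again hold.

*Variation.* Let $D_n$ be the value of $D$ for coordinate $n$. By (3) and convexity of the norm, $\|\mathbf D\|_*\le2T\delta\sqrt{\|\mathbf L\|_1}$. Hölder's inequality gives

$$
\sum_n\sqrt{D_n}=\sum_n\Big(\frac{D_n^2}{L_n}\Big)^{1/4}L_n^{1/4}\le\|\mathbf D\|_*^{1/2}\|\mathbf L\|_{1/3}^{1/4}\le\sqrt{2T\delta\Lambda}.
$$

Lemma 4 and (4) now yield

$$
\overline G\le\frac\Delta{\delta T}+\frac{\delta\|\mathbf L\|_1}2+8\sqrt{r\delta\Lambda}+\frac{16}T\sum_{t,n}\mathbb E\varphi(\xi_n^t). \tag{15}
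$$

By the choice of parameters, each of the first three terms is at most $\varepsilon/8$.

*Noise.* Assumption 3 gives $\mathbb E(\chi_n^t)^2\le\sigma_n^2/(MB)$. Since $\varepsilon\ge2^{12}R_\sigma$,

$$
\sum_n\mathbb E\varphi(\chi_n^t)\le\min\Big\{\frac{\|\boldsymbol\sigma\|_1}{\sqrt{MB}},\frac{\|\boldsymbol\sigma\|_2^2}{rMB}\Big\}\le\frac\varepsilon{256}.
$$

This proves $\overline G\le\varepsilon$ under rule (b).

Under rule (a), rounding a number $u$ to a multiple of $q$ has variance at most $q|u|$. Hence

$$
\sum_n\mathbb E\varphi(\eta_n^t)\le\frac{q\,(\mathbb EG_t+\nu)}{Mr}.
$$

The function $\sqrt\varphi$ is even, concave and increasing on $[0,\infty)$, and zero at the origin. It is therefore subadditive, so $\varphi(u+v)\le2\varphi(u)+2\varphi(v)$. With $\theta=32q/(Mr)$, inequality (15) becomes

$$
\overline G\le\frac\varepsilon2+\theta(\overline G+\nu).
$$

The definition of $\varepsilon$ gives

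$$
\theta(\varepsilon+\nu)\le\frac{2^{21}(\varepsilon^2+\nu^2)\Delta\Lambda}{MKT\varepsilon^3}\le2^{21}(2^{-24}+2^{-48})\varepsilon\le\frac\varepsilon4 .
$$

Thus $\theta\le1/4$ and $\theta\nu\le\varepsilon/4$, and so $\overline G\le\varepsilon$.

*Number of signs.* Under rule (a), $\mathbb E\|\mathbf v_m^t\|_1=\mathbb E\|\tilde{\mathbf g}_m^t\|_1/q$. The average count is therefore at most $(\overline G+\nu)/q\le K$.

Under rule (b), let $\psi(u)=u^2/(2q)$ for $|u|\le q$, and $\psi(u)=|u|-q/2$ otherwise. If a memory value $u$ emits $k\ge1$ signs and leaves the residual $e'$, then $|u|=kq+|e'|$. Hence $\psi(u)-\psi(e')\ge kq/2$, and this also holds for $k=0$. Since $|\psi'|\le1$ and $\psi'$ is $(1/q)$-Lipschitz,

$$
\frac q2\,\mathbb E|v_{m,n}^t|\le\mathbb E\big[\psi(e_{m,n}^t)-\psi(e_{m,n}^{t+1})\big]+\mathbb E|\partial_nf_m(\mathbf x^t)|+\frac{\sigma_n^2}{2qB}.
$$

Summing over $t,n,m$ bounds the average count by

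$$
\frac{2(\overline G+\zeta)}q+\frac{\|\boldsymbol\sigma\|_2^2}{Bq^2}\le\frac K2+\frac K{16}.\qquad ∎
$$

### 5.7 Proof of Corollary 1

Let $A$ be the first term of $R_a$. The second term of $R_a$ is the geometric mean of $A$ and $\nu/\sqrt{1+MK/N_{\rm eff}}$, so it is at most their sum. Using the first entry of $R_\sigma$ gives part 1.

Let $A'=\sqrt{\Delta\Lambda/(KT)}$. The second term of $R_b$ is $(A'^2\nu')^{1/3}$, and $R_\sigma\le\sqrt{A'\nu'}$. Each is at most $A'+\nu'$. For equal $\sigma_n$, we have $\|\boldsymbol\sigma\|_2=\|\boldsymbol\sigma\|_1/\sqrt N$, which gives part 2.

Part 3 follows from the second entry of $R_\sigma$. ∎

### 5.8 Proof of Proposition 1

For $c,\ell,b>0$, let $\rho_{c,\ell,b}$ be a convex function whose derivative equals $-c$ up to $b$, then rises with slope $\ell$ to zero, and stays zero. It satisfies

$$
\rho_{c,\ell,b}(0)-\inf\rho_{c,\ell,b}=cb+\frac{c^2}{2\ell}.
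$$

Let $a$ be the claimed lower bound. If $\delta\ge2a$, take $f(\mathbf x)=(x_1-a)^2/2$. Its initial gap is at most $\Delta$. Since $x_1^t\in\delta\mathbb Z$, we always have $|x_1^t-a|\ge a$.

If $\delta<2a$, take $f(\mathbf x)=\sum_n\rho_{c,\ell,b}(x_n)$ with $c=2a/N$, $\ell=N^{-3}$ and $b=\Delta/(4a)$. Its initial gap is $\Delta/2+2a^2N^2\le\Delta$. For $t\le T$, we have $\|\mathbf x^t\|_1\le2aJT$. At most $8a^2JT/\Delta\le N/2$ coordinates can therefore exceed $b$. The remaining coordinates contribute at least $a$ to the gradient norm. ∎

### 5.9 Proof of Proposition 2

Put $\Gamma=\|\mathbf L\|_1+\|\mathbf L\|_{1/2}/J$ and $H=\frac1T\sum_{t<T}G_t$.

Suppose first that $\delta<\sqrt{\Delta/(\Gamma T)}$. Let $a=\min\{\sqrt{\Delta\|\mathbf L\|_1},\Delta/(2\delta T)\}$. Take $f(\mathbf x)=\sum_n\rho_{c_n,L_n,\delta T}(x_n)$ with $c_n=aL_n/\|\mathbf L\|_1$. Its initial gap is $a\delta T+a^2/(2\|\mathbf L\|_1)\le\Delta$. No coordinate exceeds $\delta T$, so $H=a$, which is at least the claimed bound.

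Suppose now that $\delta\ge\sqrt{\Delta/(\Gamma T)}$, and take $f(\mathbf x)=\frac12\sum_nL_nx_n^2$. Pairing consecutive iterates gives $H\ge\delta\|\mathbf L\|_1/3$.

Split the times $0,\dots,T-1$ into $k_n$ maximal runs on which $s_n^t$ is constant. Then $\sum_nk_n\le N+JT\le2JT$. On a run of length $l$, the values $x_n^t$ form an arithmetic progression with difference $\pm\delta$, so their absolute values sum to at least $\delta(l^2-1)/4$. By Cauchy–Schwarz and $k_n\le T$,

$$
\sum_{t<T}|x_n^t|\ge\frac\delta4\Big(\frac{T^2}{k_n}-T\Big).
$$

Cauchy–Schwarz also gives $\sum_nL_n/k_n\ge\|\mathbf L\|_{1/2}/(2JT)$. Therefore

$$
H\ge\frac\delta4\Big(\frac{\|\mathbf L\|_{1/2}}{2J}-\|\mathbf L\|_1\Big).
$$

The two lower bounds on $H$ imply $\delta\Gamma\le17H$, which proves the claim. ∎

### 5.10 Proof of Proposition 3

Put $a=\sigma\delta/2$ and $p=1/(4T)$. Let the sample noise equal $-a$ with probability $1-p$, and $a(1-p)/p$ otherwise. It is centered, and its variance is at most $a^2/p=\sigma^2$.

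The mini-batch noise is an odd multiple of $a$, while $x^t\in\delta\mathbb Z$. Since $\sigma$ is odd, a mini-batch gradient is never zero. Every worker therefore votes in every round, and the error memory of $\mathsf S^3$GD-MV stays zero.

The mini-batch noise equals $-a$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, this happens for a strict majority of the workers in every round with probability at least $1-Te^{-M/8}\ge1/2$.

On that event, $x^t$ increases by $\delta$ whenever $x^t<a$. Induction gives $x^t\ge\min\{t\delta,a-\delta\}$. Since $T\ge\sigma$, at least half of the iterates satisfy $x^t\ge a-\delta$. Hence $\overline G\ge(a-\delta)/4=(\sigma-2)/(8\sqrt T)$. ∎

## 6 Conclusion

When a coordinate keeps its direction between votes, votes are needed only to reverse it. Combined with sampling by magnitude, this replaces the model size in the rate of sparse majority voting by an effective dimension, with no uniform sampling assumption. A capped tally further gives linear speedup at any batch size on non-IID data, at the price of server memory and a budget that holds on average.

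Our lower bounds concern fixed-step sign methods and are not oracle lower bounds. We do not know whether $\Lambda$ can be reduced to $\|\mathbf L\|_{1/2}$ for all smooth objectives without knowledge of $\mathbf L$. It is also open whether Theorem 2 holds with a strict budget in every round.
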